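# Asymptotics of predictive recursion: A short proof of robustness and rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Martin–Tokdar theorem says that the Predictive Recursion (PR) estimate of a mixture density asymptotically minimizes the Kullback-Leibler divergence from the true density, even under a mis-specified model, and it bounds the almost sure rate. We derive both assertions from one pointwise inequality for the PR update, integrated against two different measures. The proof needs no compactness, no analysis of the equilibria of the algorithm, and no almost supermartingale theory. An example shows that the finite-entropy condition implicit in the original rate theorem cannot be dropped.

**AMS 2000 subject classifications:** Primary 62G20; secondary 62G07, 62L20.

**Keywords and phrases:** Kullback-Leibler projection, mis-specification, mixture models, relative entropy, supermartingale.

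## 1. Introduction

Predictive Recursion, introduced by Newton, et al. [9] and Newton [8], estimates a mixing distribution in a single pass through the data. Suppose that $X_1,X_2,\ldots$ are independent, with common density $m$ relative to a σ-finite measure $\nu$ on $\mathcal X$. The candidates for $m$ are the mixtures

$$m_\Phi(x)=\int_\Theta p(x|\theta)\,d\Phi(\theta),\qquad \Phi\in\mathbb F. \tag{1.1}$$

Here $p(x|\theta)$ is a jointly measurable family of $\nu$-densities, and $\mathbb F$ consists of the probability measures on $\Theta$ that have a density relative to a given σ-finite measure $\mu$. The true density need not be of this form.

**Algorithm PR.** Given $F_0\in\mathbb F$ and weights $w_n\in(0,1)$, write $m_n=m_{F_n}$ and set

$$dF_n(\theta)=\Bigl\{1-w_n+w_n\frac{p(X_n|\theta)}{m_{n-1}(X_n)}\Bigr\}\,dF_{n-1}(\theta),\qquad n\ge1. \tag{1.2}$$

Consistency for finite $\Theta$ was established by Ghosh and Tokdar [4] and Martin and Ghosh [6]. Tokdar, Martin, and Ghosh [15] (henceforth, TMG) treated general $\Theta$ when $m=m_F$, by expanding each of the two Kullback-Leibler (KL) divergences $K(F,F_n)$ and $K(m,m_n)$. Martin and Tokdar [7] (henceforth, MT) allowed mis-specification. Let $\overline{\mathbb F}$ be the weak closure of $\mathbb F$, and put

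$$\kappa(\Phi)=K(m,m_\Phi)-\inf_{\Psi\in\overline{\mathbb F}}K(m,m_\Psi),\qquad K_n^*=\kappa(F_n),\qquad a_n=\sum_{i=1}^n w_i .$$

Their main result has two parts: $K_n^*\to0$ a.s. (their Theorem 4.5), and $a_nK_n^*\to0$ a.s. under a condition on the minimizer (their Theorem 4.8).

The argument in MT uses two Taylor expansions and three applications of the almost supermartingale theorem of Robbins and Siegmund [13]. Its hardest step is to identify the limit of $K_n^*$. This is done by compactness, after a study of the zeros and the weak continuity of a nonlinear drift functional. Dixit and Martin [3] later weakened the integrability assumption for special weights, again by way of that functional and the Robbins–Siegmund theorem.

In this note we prove both parts from a single lower bound on the conditional mean of $\log(dF_n/dF_{n-1})$. Integrated against the average posterior distribution, the bound shows that $K_n^*$ plus a deterministic sequence is a supermartingale. Integrated against an arbitrary $\Phi$ with $K(\Phi,F_0)<\infty$, it shows that $\lim_n\mathsf E K_n^*\le\kappa(\Phi)$. Since $\Phi$ need not be a minimizer, we can make $\kappa(\Phi)$ as small as we like, and this replaces the whole analysis of the drift.

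The ingredients have precedents. Pairing a telescoping entropy bound with near-monotonicity of $K(m,m_n)$ is the strategy of TMG, and Lemma 4.4 of MT is such a bound at an exact minimizer. Comparison with an arbitrary $\Phi$, at a cost given by relative entropy, is standard in online learning. See Cesa-Bianchi, et al. [1] and especially Orseau, et al. [10], whose Soft-Bayes update is (1.2) for finite $\Theta$. The use of Jensen's inequality that saves us a second expansion comes from the EM algorithm [2].

## 2. Non-negative supermartingales

The only probabilistic limit theorem we use is Doob's: a non-negative supermartingale converges almost surely. It is applied in the following form.

**Lemma 2.1.** *Let $\{S_n:n\ge0\}$ be a non-negative supermartingale relative to $\{\mathscr A_n\}$, with $\mathsf ES_n\to0$.*

(a) *$S_n\to0$ a.s.*

(b) *If $\sum_n w_n\mathsf ES_{n-1}<\infty$, then $a_nS_n\to0$ a.s. and in mean.*

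*Proof.* The almost sure limit of $S_n$ has mean zero by Fatou's lemma, which gives (a). For (b), put

$$U_n=\sum_{k\ge0}w_{k+1}\,\mathsf E(S_{\max(n,k)}\mid\mathscr A_n)\ \ge\ a_nS_n .$$

The $k$th conditional expectation is a martingale up to time $k$ and equals $S_n$ from then on, so $U_n$ is a non-negative supermartingale. Its mean $\sum_k w_{k+1}\mathsf ES_{\max(n,k)}$ tends to zero by dominated convergence. Now apply (a) to $U_n$. □

Part (b) is a stochastic version of the classical fact that $ns_n\to0$ when $s_n$ is decreasing and summable. Related passages from summability to almost sure rates appear in [5, 7, 14].

## 3. Kullback-Leibler approximation

We first make some conventions explicit. The space $\Theta$ is separable and metric, so that the weak topology is metrizable, as MT require. We take $K(m,m_0)<\infty$, so that $K_n^*$ is defined. Finally, $F_0$ has the same support as $\mu$. Some condition of this kind is unavoidable, since PR never leaves the support of $F_0$. For any other $F_0$, our results apply with $\mu$ replaced by $F_0$.

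The hypotheses of MT, with their numbering, are as follows.

- **A1.** $\overline{\mathbb F}$ is weakly compact.
- **A2.** For $\nu$-almost every $x$, the function $p(x|\cdot)$ is bounded and continuous.
- **A3.** $w_n\downarrow0$, $a_n\to\infty$, and $\sum_n a_nw_n^2<\infty$.
- **A4.** For some $B<\infty$ and all $\theta,\theta'\in\Theta$, $\int\{p(x|\theta)/p(x|\theta')\}^2m(x)\,d\nu(x)\le B$.

It is understood in A4 that each $p(\cdot|\theta)$ is positive $m\,d\nu$-almost everywhere, and then so is each mixture. Jensen's inequality gives $m_\Phi^2\le\int p(\cdot|\theta)^2\,d\Phi(\theta)$ and $m_\Psi^{-2}\le\int p(\cdot|\theta')^{-2}\,d\Psi(\theta')$. Hence A4 extends to all probability measures $\Phi,\Psi$ on $\Theta$:

$$\int (m_\Phi/m_\Psi)^2\,m\,d\nu\le B. \tag{3.1}$$

Let $\mathbb F_0=\{\Phi:K(\Phi,F_0)<\infty\}$, a convex subset of $\mathbb F$.

**Lemma 3.1.** *Under* A2 *and* A4, *$\kappa$ is bounded and weakly continuous, and $\inf_{\Phi\in\mathbb F_0}\kappa(\Phi)=0$.*

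*Proof.* Up to an additive constant, $\kappa(\Phi)$ equals $\int\log(m_0/m_\Phi)\,m\,d\nu$. By (3.1) and $(\log y)^2\le y^2+y^{-2}$, these logarithms are bounded in $L_2(m\,d\nu)$, hence uniformly integrable. By A2, they converge almost everywhere when $\Phi$ converges weakly. So $\kappa$ is bounded and continuous.

If $\theta$ is in the support of $F_0$, conditioning $F_0$ on shrinking balls about $\theta$ gives members of $\mathbb F_0$ that converge to the point mass $\delta_\theta$. Convex combinations of these point masses are weakly dense among all probability measures on that support [11, Chap. II]. Thus $\mathbb F_0$ is dense in $\overline{\mathbb F}$, and the last claim follows by continuity. □

*Remark 3.2.* If A1 also holds, then $\kappa(F)=0$ for some $F\in\overline{\mathbb F}$. We call $F$ a *KL minimizer* and $m_F$ a *KL projection*. By strict concavity of the logarithm, any two projections agree almost everywhere on $\{m>0\}$. The projection is therefore unique if, for instance, $m>0$ $\nu$-a.e. or $m$ is itself a projection.

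## 4. Robustness and the rate bound

### 4.1. Preliminaries

Let $\mathscr A_n=\sigma(X_1,\ldots,X_n)$, and define

$$r_n(x,\theta)=\frac{p(x|\theta)}{m_{n-1}(x)},\qquad g_n(\theta)=\int r_n(x,\theta)\,m(x)\,d\nu(x),\qquad \varepsilon_n=\frac{(1+B)w_n^2}{1-w_n}.$$

The functions $r_n$ and $g_n$ depend on the data only through $X_1,\ldots,X_{n-1}$. In this notation, (1.2) reads

$$dF_n=e^{L_n}\,dF_{n-1},\qquad L_n(\theta)=\log\bigl[1+w_n\{r_n(X_n,\theta)-1\}\bigr].$$

For $z\ge-1$ and $0<w<1$, the inequality $\log y\ge1-1/y$ gives

$$\log(1+wz)\ \ge\ wz-\frac{w^2z^2}{1+wz}\ \ge\ wz-\frac{w^2z^2}{1-w}. \tag{4.1}$$

Take $w=w_n$ and $z=r_n(X_n,\theta)-1$, and integrate out $X_n$. By (3.1), the conditional mean of $z^2$ is at most $1+B$. This gives our basic inequality:

$$\mathsf E\{L_n(\theta)\mid\mathscr A_{n-1}\}\ \ge\ w_n\{g_n(\theta)-1\}-\varepsilon_n,\qquad\theta\in\Theta. \tag{4.2}$$

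The next two lemmas come from integrating (4.2) against $g_n\,dF_{n-1}$ and against $\Phi$, respectively. Both calculations are written out in the Appendix.

**Lemma 4.1.** *Under* A4, *$\mathsf E(K_n^*\mid\mathscr A_{n-1})\le K_{n-1}^*+\varepsilon_n$.*

**Lemma 4.2.** *Under* A4, *for every $\Phi\in\mathbb F_0$ and $n\ge1$,*

$$\sum_{i=1}^n w_i\,\mathsf EK_{i-1}^*\ \le\ a_n\kappa(\Phi)+K(\Phi,F_0)+\sum_{i=1}^n\varepsilon_i. \tag{4.3}$$

### 4.2. Main results

The first theorem contains Theorem 4.5 of MT. It does not use A1, and its conditions on the weights follow from A3.

**Theorem 4.3.** *Assume* A2, A4, *$\sum_nw_n=\infty$ and $\sum_nw_n^2<\infty$. Then $K_n^*\to0$ a.s. and in mean.*

*Proof.* The $\varepsilon_n$ are summable, so Lemma 4.1 shows that

$$S_n=K_n^*+\sum_{j>n}\varepsilon_j \tag{4.4}$$

is a non-negative supermartingale. Its mean decreases to some $s\ge0$, which is also the limit of $\mathsf EK_n^*$. Divide (4.3) by $a_n$ and let $n\to\infty$ to get $s\le\kappa(\Phi)$ for every $\Phi\in\mathbb F_0$. Then $s=0$ by Lemma 3.1, and Lemma 2.1(a) applies. □

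*Remark 4.4.* MT identify the limit through the drift $T(F_{n-1})=\int(g_n-1)^2\,dF_{n-1}$, using the claim that $T$ vanishes only at KL minimizers. In fact $T$ vanishes at every point mass, so that route needs a further argument to keep $F_n$ away from such equilibria. The proof above uses only $T\ge0$.

Corollaries 4.6 and 4.7 of MT now follow. Write $\|\cdot\|$ for the norm of $L_1(\nu)$.

**Corollary 4.5.** *Under* A1–A4, *the $L_1(\nu)$ distance from $m_n$ to the set of KL projections tends to zero a.s. In particular, $\|m_n-m_F\|\to0$ a.s. when the projection $m_F$ is unique. If, in addition, $\Phi\mapsto m_\Phi$ is one-to-one on $\overline{\mathbb F}$, then $F_n\to F$ weakly a.s.*

*Proof.* Fix a sample path on which $K_n^*\to0$. By A1, every subsequence of $F_n$ has a further subsequence with a weak limit $\Phi$, and $\kappa(\Phi)=0$ by continuity. Along it, $\|m_n-m_\Phi\|\to0$ by A2 and Scheffé's theorem. All three claims follow. □

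The same supermartingale gives the rate, which is Theorem 4.8 of MT.

**Theorem 4.6.** *Assume* A2–A4, *and suppose that some KL minimizer $F$ has $K(F,F_0)<\infty$. Then $a_nK_n^*\to0$ a.s. and in mean.*

*Proof.* By (4.4), and (4.3) with $\Phi=F$,

$$\sum_n w_n\mathsf ES_{n-1}=\sum_n w_n\mathsf EK_{n-1}^*+\sum_j a_j\varepsilon_j\ \le\ K(F,F_0)+\sum_j(1+a_j)\varepsilon_j .$$

This is finite by A3, so Lemma 2.1(b) applies. □

*Remark 4.7.* MT phrase their condition as $F$ lying in the "interior" of $\mathbb F$, which they explain as $F$ having a $\mu$-density. The proof of their Lemma 4.4 starts an almost supermartingale at $K(F,F_0)$, so the condition used there is the one stated above. Example 4.9 shows that the theorem is false if one assumes only that $F$ has a density.

We also recover the bounds in Corollary 4.10 of MT. Their Hellinger contrast $\rho$ is defined by $2\rho^2(m_n,m_F)=\int(\sqrt{m_n/m_F}-1)^2\,m\,d\nu$. Its comparison with the KL divergence is known [12], and we include a proof for completeness.

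**Corollary 4.8.** *Under the conditions of Theorem 4.6, $\rho(m_n,m_F)=o(a_n^{-1/2})$ a.s. If $m_F\le c\,m$ $\nu$-a.e. for some constant $c$, then also $\|m_n-m_F\|=o(a_n^{-1/2})$ a.s. For $w_n\asymp n^{-\gamma}$ with $\gamma\in(2/3,1]$, these bounds are $o(n^{-(1-\gamma)/2})$.*

*Proof.* Let $u=m_n/m_F$ and $0<t<1$. Since $(1-t)F+tF_n\in\overline{\mathbb F}$, minimality of $F$, (4.1) and (3.1) give

$$0\ \ge\ \int\log\{1+t(u-1)\}\,m\,d\nu\ \ge\ t\int(u-1)\,m\,d\nu-\frac{(1+B)t^2}{1-t}.$$

Dividing by $t$ and letting $t\downarrow0$ shows that $\int(u-1)\,m\,d\nu\le0$. As $(\sqrt u-1)^2\le u-1-\log u$, we obtain $2\rho^2(m_n,m_F)\le K_n^*$. If $m_F\le c\,m$, then

$$\|m_n-m_F\|=2\int(m_F-m_n)_+\,d\nu\le4c\int|1-\sqrt u|\,m\,d\nu\le4c\sqrt{K_n^*}.$$

Now apply Theorem 4.6. □

### 4.3. Two illustrations

The following examples clarify the role of the condition $K(F,F_0)<\infty$. They are not needed for the proofs. In both, the weights satisfy A3.

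*Example 4.9.* Let $\nu$ be Lebesgue measure on $[0,1]$, and let $\mu$ be counting measure on the compact set $\Theta=\{0\}\cup\{1/k:k\ge2\}$. Set

$$p(x|0)=1,\qquad p(x|1/k)=1+k^{-1}\cos(2\pi kx).$$

The kernel is continuous in $\theta$ and takes values in $[1/2,3/2]$, so A1, A2 and A4 hold. Define

$$F\{1/k\}=2^{-k},\qquad F_0\{1/k\}=2^{-k-1}\exp(-2\cdot5^k),$$

with the remaining mass of each at $0$, and let $m=m_F$. Both $F$ and $F_0$ have strictly positive $\mu$-densities, and $\mathbb F$ contains every probability measure on $\Theta$.

Since $r_n\le3$, we have $L_n\le2w_n$, and so $F_n\{1/k\}\le e^{2a_n}F_0\{1/k\}$. For large $n$, choose $k$ with $5^{k-1}<a_n\le5^k$. Then $F_n\{1/k\}\le2^{-k-1}$, and orthogonality of the cosines gives

$$\|m-m_n\|\ge\int_0^1(m-m_n)(x)\cos(2\pi kx)\,dx=\frac{F\{1/k\}-F_n\{1/k\}}{2k}\ge\frac{2^{-k}}{4k}.$$

Pinsker's inequality, $K(m,m_n)\ge\frac12\|m-m_n\|^2$, now yields $a_nK_n^*\ge(5/4)^k/(160k^2)$. Thus $a_nK_n^*\to\infty$ for every data sequence. In particular, A1–A4 alone do not imply the rate, contrary to the suggestion in Remark 4.9 of MT.

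*Example 4.10.* The two lemmas remain informative when no minimizer lies in $\mathbb F_0$. Lemma 4.1 gives $\mathsf EK_n^*\le\mathsf EK_{i-1}^*+\sum_{j=i}^n\varepsilon_j$ for $i\le n$. Multiplying by $w_i$, summing, and using (4.3), we find

$$\mathsf EK_n^*\le\kappa(\Phi)+\frac1{a_n}\Bigl\{K(\Phi,F_0)+\sum_{j=1}^n(1+a_j)\varepsilon_j\Bigr\},\qquad\Phi\in\mathbb F_0. \tag{4.5}$$

Consider the model simulated by MT, in which $\Theta=[0,1]$, $p(\cdot|\theta)$ is the $\mathrm N(\theta,0.1^2)$ density, and $m=p(\cdot|0.5)$. Let $F_0$ be uniform on $\Theta$, and let $\Phi$ be uniform on an interval of length $h\le1$ centered at $0.5$. Then $K(\Phi,F_0)=\log(1/h)$ and, by convexity, $\kappa(\Phi)\le\int50(\theta-0.5)^2\,d\Phi\le5h^2$. The choice $h=a_n^{-1/2}$ gives $\mathsf EK_n^*=O(a_n^{-1}\log a_n)$. This is consistent with their simulations, which suggested the order $a_n^{-1}$ up to a logarithmic factor.

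## 5. Discussion

Robustness and the rate bound are two properties of the one supermartingale (4.4). Its mean tends to zero because PR eventually does as well as every mixing distribution of finite entropy relative to $F_0$. When one of those distributions is optimal, the means are summable against the weights, and the rate follows. Topology enters these two theorems only through Lemma 3.1, which concerns the model and not the algorithm. Compactness is used only to produce limiting distributions in Remark 3.2 and Corollary 4.5.

The proof also shows where the restriction $\gamma>2/3$ arises. Theorem 4.3 needs only $\sum_n\varepsilon_n<\infty$, which allows every $\gamma\in(1/2,1]$, while Theorem 4.6 needs $\sum_na_n\varepsilon_n<\infty$. The present argument does not decide whether the rate $o(a_n^{-1})$ persists for $\gamma\in(1/2,2/3]$.

## Appendix A: Proofs

Since $L_n\ge\log(1-w_n)$, Tonelli's theorem justifies each change in the order of integration below.

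*Proof of Lemma 4.1.* For $m\,d\nu$-almost every $x$, the posterior $r_n(x,\theta)\,dF_{n-1}(\theta)$ is a probability measure. By Jensen's inequality,

$$\log\frac{m_n(x)}{m_{n-1}(x)}=\log\int e^{L_n(\theta)}r_n(x,\theta)\,dF_{n-1}(\theta)\ \ge\ \int L_n(\theta)\,r_n(x,\theta)\,dF_{n-1}(\theta).$$

Integrating against $m\,d\nu$ gives $K_{n-1}^*-K_n^*\ge\int L_ng_n\,dF_{n-1}$. Now $g_n\,dF_{n-1}$ is an $\mathscr A_{n-1}$-measurable probability measure, so (4.2) yields

$$K_{n-1}^*-\mathsf E(K_n^*\mid\mathscr A_{n-1})\ \ge\ w_n\int(g_n-1)g_n\,dF_{n-1}-\varepsilon_n=w_n\int(g_n-1)^2\,dF_{n-1}-\varepsilon_n .$$

The right-hand side is at least $-\varepsilon_n$. □

*Proof of Lemma 4.2.* Because $y-1\ge\log y$,

$$\int(g_i-1)\,d\Phi=\int\Bigl(\frac{m_\Phi}{m_{i-1}}-1\Bigr)m\,d\nu\ \ge\ K_{i-1}^*-\kappa(\Phi).$$

Integrating (4.2) against $\Phi$ and taking expectations therefore gives

$$w_i\{\mathsf EK_{i-1}^*-\kappa(\Phi)\}\ \le\ \mathsf E\int L_i\,d\Phi+\varepsilon_i .$$

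Sum over $i\le n$, and observe that

$$\sum_{i=1}^n\int L_i\,d\Phi=\int\log\frac{dF_n}{dF_0}\,d\Phi=K(\Phi,F_0)-K(\Phi,F_n)\le K(\Phi,F_0).$$

This proves (4.3). □
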